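# Learning with Unknown Payoff Delays in Contractive Population Games: Sharp Thresholds for Kullback-Leibler Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium learning in large population games with delayed payoffs. Park and Leonard proved that their Kullback-Leibler Divergence Regularized Learning (KLD-RL) model approaches the Nash equilibrium set in a subclass of contractive games, provided the regularization weight $\eta$ is large and all populations reset a parameter simultaneously. We replace the resets with a time-invariant update in which each population uses only its own payoffs, and we determine how much regularization this update needs. If $\eta\ge L/2$, the social state converges to a Nash equilibrium in every $L$-Lipschitz contractive game, under every bounded measurable delay common to all payoffs. This fails for each smaller $\eta$. For affine contractive games with payoff matrix $F$ whose payoffs are smoothed at rate $\lambda$, convergence holds when $\eta>\frac{\sqrt\lambda}{4(1+\lambda)}\|F-F'\|$, and this constant cannot be lowered. If the weight is also self-tuned, a single rule converges in every Lipschitz contractive game under either mechanism, with no bound on the game or the delay known to the agents.

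## I. Introduction

Suppose that many agents, divided into populations, keep playing a game whose structure they do not know. From time to time each agent reconsiders its strategy in light of the payoffs it sees. In applications such as traffic routing and demand response, these payoffs describe an earlier state of the society. Agents who react to them strongly then overshoot, and the strategy profile oscillates.

Park and Leonard [1] addressed this difficulty with the KLD-RL model. A revising agent trades payoff against the KL divergence from a parameter $\theta$, weighted by $\eta$. The parameter is reset to the current social state whenever a society-wide test is passed. Their main results [1, Theorems 1 and 2] concern a continuously differentiable game $\mathcal F$ that is either strictly contractive, or contractive with an interior Nash equilibrium. They establish convergence to the Nash equilibrium set in two cases:

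1. The payoffs have a bounded differentiable delay with $-B_{\dot d}\le\dot d<1$, and $\eta>B_{D\mathcal F}(2+B_{\dot d})/2$, where $B_{D\mathcal F}=\max\|D\mathcal F\|$.
2. The payoffs are smoothed, $\mathcal F(x)=Fx+b$, and $\eta>\frac14\|F-F'\|$.

To run the test, the agents need bounds on the game and on the lag, and all populations must agree on the reset times.

We keep the KLD-RL revision protocol and change how $\theta$ is updated. The contributions are as follows.

- We give a time-invariant update that uses only a population's own payoff vector. It needs no communication, no observation of the state, and no delay bound. Our convergence results require neither strict contractivity nor an interior equilibrium, and the limit is a single Nash equilibrium.
- For $L$-Lipschitz contractive games with bounded measurable delays, we prove that the update converges throughout the class if and only if $\eta\ge L/2$ (Theorem 1). One may take $L=B_{D\mathcal F}$, so the threshold of [1] is divided by $2+B_{\dot d}$.
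- For affine contractive games with smoothing rate $\lambda$, we multiply the threshold of [1] by $\sqrt\lambda/(1+\lambda)\le1/2$, and we show that the update can fail below the new threshold (Theorem 2).
- With self-tuned weights, we prove convergence in every Lipschitz contractive game under any time-varying distribution of lags with a uniformly bounded exponential moment (Theorem 3). This includes the smoothing of nonlinear payoffs.

As in the two theorems of [1], all entries of the payoff vector are subject to the same lag. The results are asymptotic.

In §II we formulate the problem, and in §III we review related work. We present the update and the main results in §IV, evaluate the thresholds on two examples in §V, and conclude in §VI. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, a prime denotes transposition, and $\mathcal D(v\|w)=\sum_iv_i\ln(v_i/w_i)$. Logarithms, square roots and quotients of vectors are taken entrywise.

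## II. Problem Description

The society has $M$ populations. Population $k$ has $n^k$ strategies, a state $x^k(t)$ in the probability simplex $\mathbb X^k\subset\mathbb R^{n^k}$, and a payoff vector $p^k(t)\in\mathbb R^{n^k}$. Stacking them gives the social state $x(t)\in\mathbb X=\prod_k\mathbb X^k$ and the payoff vector $p(t)\in\mathbb R^n$. We set $x(t)=x(0)$ for $t<0$.

### A. Population Games and Delayed Payoff Mechanisms

**Assumption 1.** The payoff function $\mathcal F:\mathbb X\to\mathbb R^n$ is $L$-Lipschitz and *contractive*:
$$(w-z)'(\mathcal F(w)-\mathcal F(z))\le0,\qquad w,z\in\mathbb X.\tag{1}$$

A state $z$ is a *Nash equilibrium* if $(w-z)'\mathcal F(z)\le0$ for all $w\in\mathbb X$. The set $\mathbb{NE}(\mathcal F)$ of these states is nonempty [2].

The two payoff dynamics models (PDMs) of [1] are the payoff function with a time-dependent delay,
$$p(t)=\mathcal F(x(t-d(t))),\tag{2}$$
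and the smoothing PDM with rate $\lambda>0$,
$$\dot p(t)=\lambda(\mathcal F(x(t))-p(t)).\tag{3}$$
In (2) we require only that $d\ge0$ be bounded and measurable. Both models have the form
$$p(t)=\mathbb E_t[\mathcal F(x(t-s))]+\zeta(t),\tag{4}$$
where $\mathbb E_t$ averages over a lag $s$ drawn from a probability measure $\mu_t$ on $[0,\infty)$.

**Assumption 2.** The kernel $\mu_t$ and the transient $\zeta(t)$ are measurable in $t$. There are $A,\alpha>0$ such that $\mathbb E_t[e^{\alpha s}]\le A$ and $\|\zeta(t)\|\le Ae^{-\alpha t}$ for all $t\ge0$.

For (2), take $\mu_t=\delta_{d(t)}$ and $\zeta=0$. For (3), take $\mu_t(ds)=\lambda e^{-\lambda s}ds$ and $\zeta(t)=e^{-\lambda t}(p(0)-\mathcal F(x(0)))$. Assumptions 1 and 2 are in force throughout.

### B. Strategy Revision and Evolutionary Dynamics Model

For $\theta^k\in\mathbb X^k$ and $r\in\mathbb R^{n^k}$, let
$$\mathcal T_i(\theta^k,r)=\frac{\theta_i^ke^{r_i}}{\sum_l\theta_l^ke^{r_l}}.\tag{5}$$
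Under the KLD-RL protocol with weight $\eta^k>0$, a revising agent draws its strategy from the maximizer $y^k$ of $z'p^k-\eta^k\mathcal D(z\|\theta^k)$ over $z\in\mathbb X^k$. With unit revision rate, the resulting evolutionary dynamics model is [1]
$$\dot x^k=y^k-x^k,\qquad y^k=\mathcal T(\theta^k,p^k/\eta^k).\tag{6}$$

**Problem 1.** Design an update of $\theta^k$ that uses only $p^k$, and determine the weights for which $x(t)$ converges to a Nash equilibrium in every contractive game when the lags are unknown.

## III. Literature Review

The analysis in [1] builds on $\delta$-passivity [3], [4], and we use the same storage function for the smoothing PDM. Park [5] treats delays in the revision process by lowering the revision rate according to known bounds. Recent work studies higher-order replicator dynamics in undelayed contractive games [6] and anticipatory payoff mechanisms built on potential games [7].

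In discrete time, convergence under delayed feedback is known for strictly monotone games [8], to regularized equilibria of zero-sum polymatrix games [9], and for zero-sum games with a fixed known delay [10]. Esposito et al. [11] obtain optimal guarantees on regret and averaged play under unknown delays, using known Lipschitz constants and feedback labeled by its round. In our setting, payoffs carry no time stamps and the conclusion concerns the current state.

Several of our ingredients have precedents.

- Iterated KL regularization appears in [12], where convergence is proved for monotone games with interior equilibria. A reference point that trails the current strategy appears in [13], [14].
- Raising a gain according to an accumulated error is classical in adaptive control [15] and has been used for learning in games [16].
- The cocoercivity of the logit map is studied in [17]. Wang [18] uses its sharp Lipschitz constant $1/2$ to obtain thresholds for affine logit systems.
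- Orabona [19] proves that undelayed optimistic multiplicative weights converges in smooth convex-concave problems even when the solutions lie on the boundary. The last part of our proof of Proposition 1 deals with the same boundary difficulty.

To our knowledge, the sharp thresholds for delayed and smoothed payoffs, and the convergence of a self-tuned rule under unknown lags in all Lipschitz contractive games, are new.

## IV. Learning Nash Equilibrium with Unknown Delays

Each population records the regularization cost $R^k$ it has paid so far, and it moves $\theta^k$ more slowly as this cost grows:
$$\dot\theta^k=\frac{y^k-\theta^k}{q^k},\qquad \dot R^k=\eta^k\mathcal D(y^k\|\theta^k),\qquad q^k=\ln(e+R^k).\tag{7}$$
Thus $\theta^k$ follows the imitative logit dynamics [2] at rate $1/q^k$. Agents of a population who share the initial values and observe $p^k$ can each run (7) on their own. We consider two choices of weights.

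- **Fixed weights:** each $\eta^k$ is constant, and we write $\eta=\min_k\eta^k$.
- **Self-tuned weights:** $\eta^k=\eta_0^kq^k$, with arbitrary constants $\eta_0^k>0$.

The initial conditions are any $x(0)\in\mathbb X$, $\theta(0)\in\operatorname{int}(\mathbb X)$ and $R^k(0)\ge0$, together with any $p(0)$ in the case of (3).

The right-hand side of the closed-loop model (4), (6), (7) is bounded, measurable in time, and Lipschitz in the history. Hence there is a unique absolutely continuous solution on $[0,\infty)$, and differential relations below hold almost everywhere. Since $\dot\theta_i^k\ge-\theta_i^k$, the parameter stays interior. We write $R=\sum_kR^k$.

**Definition 1.** A solution *learns a Nash equilibrium* if $x(t)$ and $\theta(t)$ converge to the same point of $\mathbb{NE}(\mathcal F)$ and $R(t)$ is bounded.

Boundedness of $R$ means that the update rates $1/q^k$ and the weights $\eta^k$ have finite positive limits.

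### A. Preliminary Convergence Analysis

We compare the error caused by the lags with the cost $R$. Let $\omega=\sum_k\dot R^k/q^k$. For every $\delta>0$ there is a constant $C_\delta$ such that, for all $T$,
$$\int_0^T\omega\,dt\le M\int_0^{R(T)}\frac{ds}{\ln(e+s)}\le C_\delta+\delta R(T).\tag{8}$$

**Definition 2.** Along a given solution, a function $f\ge0$ is *negligible* if $\int_0^Tf\,dt\le C(1+\int_0^T\omega\,dt)$ for some $C$ and all $T$.

The next three lemmas give conditions under which the social state moves little compared with the cost paid. They are proved in Appendix B.

**Lemma 1.** *Let the weights be fixed. Suppose that $\eta>L/2$, or that $\eta\ge L/2$ and all $\mu_t$ are supported in one bounded interval. Then $\|\dot x\|^2$ is negligible.*

**Lemma 2.** *Let the weights be fixed, and let the PDM be (3) with $\mathcal F(x)=Fx+b$. If*
$$\eta>\eta_*(F,\lambda):=\frac{\sqrt\lambda}{4(1+\lambda)}\|F-F'\|,\tag{9}$$
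*then $\|\dot x\|^2$ is negligible.*

The proof of Lemma 2 evaluates the $\delta$-storage function twice: at the social state, and at the state of a fictitious society that revises at rate $\lambda$. Adding the two produces the sharp constant.

**Lemma 3.** *If the weights are self-tuned, then $\|\dot x\|^2$ is negligible.*

The following proposition, proved in Appendix C, turns these estimates into convergence. Its proof applies contractivity at the past states that generated the payoffs. The lags then contribute only an error that is quadratic in the Hellinger distance, uniformly up to the boundary of $\mathbb X$.

**Proposition 1.** *With fixed or self-tuned weights, every solution along which $\|\dot x\|^2$ is negligible learns a Nash equilibrium.*

### B. Convergence Guarantee and Sharp Thresholds

All three theorems concern the KLD-RL model (6) with the update (7).

**Theorem 1** (Time-dependent delay). *Let the PDM be (2), and let the weights be fixed.*

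*(i) If $\eta\ge L/2$, then for every $L$-Lipschitz contractive game and every bounded measurable delay, every solution learns a Nash equilibrium.*

*(ii) If $0<\eta<L/2$, there are a single-population $L$-Lipschitz contractive game, a bounded delay, and an initial condition for which $x(t)$ does not approach $\mathbb{NE}(\mathcal F)$. The game can be chosen continuously differentiable with a unique equilibrium, which is interior. The delay can be chosen continuously differentiable, with $\dot d$ bounded and $\dot d<1$.*

**Theorem 2** (Smoothing PDM). *Let the PDM be (3), and let the weights be fixed.*

*(i) If $\mathcal F(x)=Fx+b$ is contractive and $\eta>\eta_*(F,\lambda)$, then every solution learns a Nash equilibrium.*

*(ii) For every $\lambda>0$ and every positive value of $\|F-F'\|$, there is a two-population zero-sum game with the following property. If both weights equal $\eta<\eta_*(F,\lambda)$, then for Lebesgue-almost every initial condition, $x(t)$ does not approach $\mathbb{NE}(\mathcal F)$.*

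**Theorem 3** (General lags). *Let $\mathcal F$ be any $L$-Lipschitz contractive game, and let the PDM (4) satisfy Assumption 2. If the weights are self-tuned, or fixed with $\eta>L/2$, then every solution learns a Nash equilibrium.*

Theorems 1(i), 2(i) and 3 follow at once from Lemmas 1–3 and Proposition 1. Theorems 1(ii) and 2(ii) are proved in Appendix D.

**Remark 1.** The thresholds are sharp over the stated classes of games, and a particular game may need less regularization. The failures below the thresholds are not caused by (7). In both counterexamples, the oscillation or instability persists when $\theta$ is frozen at the Nash equilibrium itself.

**Remark 2.** The convergence proofs use only that $\varphi(s)=\ln(e+s)$ is Lipschitz, nondecreasing, unbounded and at least $1$, and that $\varphi(s)^{2M}=o(s)$. Agents who know $M$ may therefore use $(1+s)^{1/(2M+1)}$ instead.

## V. Numerical Examples

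We evaluate the thresholds for the two games of [1, Examples 1 and 2].

*Congestion game.* Park and Leonard use $B_{D\mathcal F}=\|F\|\approx4.19$, so their condition for a constant delay is approximately $\eta>4.19$. On the tangent space of $\mathbb X$, the payoff matrix has norm $L=2.5$. Theorem 1 therefore applies for $\eta\ge1.25$, under every bounded measurable delay.

*Zero-sum game.* Here $\|F-F'\|=2\sqrt{1.26}$, and the threshold of [1] is approximately $0.561$. For $\lambda=1$, Theorem 2 lowers it to approximately $0.281$. The new threshold tends to zero both as $\lambda\to0$ and as $\lambda\to\infty$.

## VI. Conclusions

We gave an update of the KLD-RL parameter that needs no communication and no delay bound, and we found its sharp regularization thresholds for delayed payoffs and for smoothed affine payoffs. With self-tuned weights, the model learns a Nash equilibrium in every Lipschitz contractive game under Assumption 2. Three questions remain open: convergence rates, the borderline case $\eta=\eta_*$ of Theorem 2, and lags that differ between entries of the payoff vector.

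## Appendix

### A. Basic Estimates

Fix a solution. The letter $C$ denotes positive constants that do not depend on time.

For interior points $v,w$ of a simplex, the entries of $v-w$ sum to zero. Pinsker's inequality therefore gives
$$(v-w)'(\ln v-\ln w)=\mathcal D(v\|w)+\mathcal D(w\|v)\ge\|v-w\|_1^2\ge2\|v-w\|^2.\tag{10}$$

Put $\ell^k=\ln(y^k/\theta^k)$ and $D_k=\mathcal D(y^k\|\theta^k)$. By (5), $\eta^k\ell^k=p^k-c\mathbf 1$ for a scalar $c$ between the smallest and largest entries of $p^k$. The payoffs are bounded and the weights are bounded away from zero, so $\ell^k$ and $\eta^k\ell^k$ are bounded. Hence $\dot R^k=\eta^k(y^k)'\ell^k$, $\dot q^k$ and $\dot\eta^k$ are nonnegative and bounded.

We have $D_k=\sum_i\theta_i^k(\ell_i^ke^{\ell_i^k}-e^{\ell_i^k}+1)$, and $\ell e^\ell-e^\ell+1$ is comparable to $\ell^2$ on bounded sets. Thus
$$\sum_i(\theta_i^k+y_i^k)\left[(\ell_i^k)^2+(e^{\ell_i^k}-1)^2\right]\le CD_k.\tag{11}$$
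Since $\dot\theta_i^k/\theta_i^k=(e^{\ell_i^k}-1)/q^k$ and $q^k\ge1$, it follows that
$$\|y^k-\theta^k\|^2\le CD_k,\qquad \eta^k\sum_i(\theta_i^k+y_i^k)\Big(\frac{\dot\theta_i^k}{\theta_i^k}\Big)^2\le C\omega,\qquad\|\dot\theta\|^2\le C\omega.\tag{12}$$

The identity $\frac d{dt}(x^k-\theta^k)=-(x^k-\theta^k)+(1-1/q^k)(y^k-\theta^k)$ yields
$$\frac d{dt}\|x-\theta\|^2\le-\|x-\theta\|^2+\|y-\theta\|^2.\tag{13}$$

Let $\gamma=\min(\alpha,1)/2$. For $f\ge0$, define $Kf(t)=\int_0^te^{-\gamma(t-r)}f(r)\,dr$. If $u$ is absolutely continuous and constant on $(-\infty,0]$, the Cauchy–Schwarz inequality gives $\|u(t)-u(t-s)\|^2\le se^{\gamma s}K\|\dot u\|^2(t)$. By Assumption 2,
$$\mathbb E_t\|u(t)-u(t-s)\|^2\le CK\|\dot u\|^2,\qquad\|p-\mathcal F(x)\|^2\le C\left(K\|\dot x\|^2+\|\zeta\|^2\right).\tag{14}$$

Finally, $\eta^k(t)\le C(1+t-r)\eta^k(r)$ for $0\le r\le t$. Fubini's theorem then gives
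$$\int_0^TKf\le C\int_0^Tf,\qquad\int_0^T\eta^kKf\le C\int_0^T\eta^kf.\tag{15}$$

### B. Proofs of Lemmas 1, 2 and 3

#### 1) Proof of Lemma 1

Let $\rho=L/(2\eta)\le1$, and let $\mathcal T_\theta(r)$ be the vector with blocks $\mathcal T(\theta^k,r^k/\eta^k)$. For interior $\theta$, (10) gives
$$2\eta\|\mathcal T_\theta(r)-\mathcal T_\theta(\bar r)\|^2\le(\mathcal T_\theta(r)-\mathcal T_\theta(\bar r))'(r-\bar r).\tag{16}$$
In particular, $\mathcal T_\theta$ is $1/(2\eta)$-Lipschitz.

*The perturbed equilibrium.* By Brouwer's theorem, $\mathcal T_\theta\circ\mathcal F$ has a fixed point $J=J(\theta)$. For $w\in\mathbb X$, put $w^+=\mathcal T_\theta(\mathcal F(w))$. By (16) and (1),
$$2\eta\|w^+-J\|^2\le(w^+-w)'(\mathcal F(w)-\mathcal F(J))\le L\|w^+-w\|\,\|w-J\|.$$
Hence $\|w^+-J\|\le\frac12(\|w^+-w\|+\|w-J\|)$, and the triangle inequality gives
$$\|w-J(\theta)\|\le3\|w-\mathcal T_\theta(\mathcal F(w))\|.\tag{17}$$
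So the fixed point is unique. For bounded payoffs, the denominator of (5) is bounded away from zero uniformly in $\theta$. Taking $w=J(\bar\theta)$ in (17) therefore shows that $J$ is Lipschitz on $\operatorname{int}(\mathbb X)$.

*A differential inequality.* Define
$$\bar x=J(\theta),\qquad \tilde x=x-\bar x,\qquad \tilde y=y-\bar x,$$
$$W(t)=\int_0^te^{-2(t-r)}\|\dot x(r)\|^2dr,\qquad U=\|\tilde x\|^2+\tfrac12W,$$
with $\bar x$, $\tilde x$, $W$ and $U$ constant for $t\le0$. The function $f=\|\dot\theta\|^2+K\|\dot\theta\|^2+\|\zeta\|^2$ is negligible by (12) and (15).

Since $\|\tilde y\|\le\|p-\mathcal F(\bar x)\|/(2\eta)$, applying (14) to $\bar x$ gives, for each $\delta>0$,
$$\|\tilde y\|^2\le(1+\delta)\rho^2\,\mathbb E_tU(t-s)+C_\delta f.\tag{18}$$
From $\tilde y=\tilde x+\dot x$ we obtain the identity
$$\dot U=-U+\|\tilde y\|^2-\tfrac12(\|\dot x\|^2+W)-2\tilde x'\dot{\bar x}.\tag{19}$$

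Suppose the lags are bounded. Then $\|p-\mathcal F(x)\|^2\le C(W+\|\zeta\|^2)$. Also, (17) with $w=x$ gives $\|\tilde x\|\le3\|\dot x\|+C\|p-\mathcal F(x)\|$. Hence, for some $c\in(0,1)$,
$$c\|\tilde y\|^2\le\tfrac12(\|\dot x\|^2+W)+f.$$
For unbounded lags we use this inequality with $c=0$. Under either hypothesis of the lemma, $(1-c)\rho^2<1$.

Choose $\delta$ so that $\beta:=(1-c)(1+\delta)\rho^2<1-\delta$. Combining (18) and (19) with $2|\tilde x'\dot{\bar x}|\le\delta U+C_\delta f$, we find a constant $C_1$ such that
$$\dot U\le-(1-\delta)U+\beta\,\mathbb E_tU(t-s)+C_1f.\tag{20}$$

*Comparison.* We argue as in Halanay's inequality [20]. Choose $\kappa\in(0,\alpha]$ with $\beta A^{\kappa/\alpha}\le1-\delta-\kappa$. Put
$$\phi(t)=e^{-\kappa t}\Big(U(0)+C_1\int_0^te^{\kappa r}f(r)\,dr\Big)\quad(t\ge0),$$
and $\phi=U(0)$ for $t<0$. Then $\phi(t-s)\le e^{\kappa s}\phi(t)$, and $\mathbb E_te^{\kappa s}\le A^{\kappa/\alpha}$ by Jensen's inequality. So $\phi$ satisfies (20) with the inequality reversed.

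By variation of constants, the number $m=\sup_{t\le T}(U-\phi)\ge0$ satisfies $m\le\beta m/(1-\delta)$. Thus $m=0$ for every $T$, so $U\le\phi$, and $U$ is negligible. The lemma follows from
$$\int_0^T\|\dot x\|^2=W(T)+2\int_0^TW\le C+4\int_0^TU.\qquad\blacksquare$$

#### 2) Proof of Lemma 2

Let $w$ solve $\dot w=\beta(y-w)$ with $\beta>0$ and $w(0)\in\mathbb X$. The $\delta$-storage function of [1, Lemma 3], evaluated at $w$ with our weights, is $S_w=\sum_k\eta^k\mathcal D(w^k\|y^k)$. Using $(y^k)'\frac d{dt}\ln y^k=0$, we find for $t>0$ that
$$\dot S_w=-\beta\sum_k\eta^k\left[\mathcal D(w^k\|y^k)+\mathcal D(y^k\|w^k)\right]+(y-w)'\dot p+\sum_k\eta^k(y^k-w^k)'\frac{\dot\theta^k}{\theta^k}.$$

For $a$ in a bounded set, the Gibbs variational inequality gives
$$(w^k)'a\le\mathcal D(w^k\|y^k)+\ln\sum_iy_i^ke^{a_i}\le\mathcal D(w^k\|y^k)+(y^k)'a+C\sum_iy_i^ka_i^2.$$
Apply this with $a=-(\delta\beta)^{-1}\dot\theta^k/\theta^k$, where $\delta\in(0,1)$. By (10) and (12),
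$$\dot S_w\le-2(1-\delta)\beta\eta\|y-w\|^2+(y-w)'\dot p+C_\delta\omega.\tag{21}$$

Let $\dot\xi=\lambda(x-\xi)$ with $\xi(0)=x(0)$, and put $v=\dot\xi$. Then $p=F\xi+b+\zeta$, so $\dot p=Fv-\lambda\zeta$. Define the fictitious state $\hat x=\xi+v$. Since $x=\xi+v/\lambda$ and $y=x+\dot x$,
$$y-x=v+\frac{\dot v}\lambda,\qquad y-\hat x=\frac{v+\dot v}\lambda.$$
In particular, $\dot{\hat x}=\lambda(y-\hat x)$ and $\hat x(0)=x(0)$. So (21) applies both to $(w,\beta)=(x,1)$ and to $(w,\beta)=(\hat x,\lambda)$.

With $N=\|v\|^2+\|\dot v\|^2/\lambda$, direct expansion gives
$$\|y-x\|^2+\lambda\|y-\hat x\|^2=\frac{1+\lambda}\lambda N+\frac2\lambda\frac d{dt}\|v\|^2,$$
$$(2y-x-\hat x)'Fv=\frac{1+\lambda}\lambda v'Fv+\frac1\lambda\frac d{dt}(v'Fv)+\frac1\lambda\dot v'(F-F')v.$$
Here $v'Fv\le0$ by (1), and $\|v\|\|\dot v\|\le\sqrt\lambda N/2$. Adding the two instances of (21), we obtain
$$\frac d{dt}\Big[S_x+S_{\hat x}+\frac{4(1-\delta)\eta}\lambda\|v\|^2-\frac{v'Fv}\lambda\Big]\le-\kappa N+C_\delta(\omega+\|\zeta\|),$$
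where
$$\kappa=2(1-\delta)\eta\,\frac{1+\lambda}\lambda-\frac{\|F-F'\|}{2\sqrt\lambda}.$$

By (9), $\kappa>0$ for small $\delta$. The expression in brackets is continuous on $[0,\infty)$, and it is bounded below because $v$ is bounded. Integration shows that $N$ is negligible. So is $\|\dot x\|^2\le CN$. $\blacksquare$

#### 3) Proof of Lemma 3

With self-tuned weights, $D_k=\dot R^k/(\eta_0^kq^k)\le C\omega$. By (12), $\|y-\theta\|^2$ is negligible. By (13), so is $\|x-\theta\|^2$. The claim follows from $\dot x=(y-\theta)-(x-\theta)$. $\blacksquare$

### C. Proof of Proposition 1

Write $x_s=x(t-s)$, and let $H(v,w)=\|\sqrt v-\sqrt w\|$ be the Hellinger distance on a simplex. The function $H^2$ is at most $2$ and is convex in each argument. Also, $\|v-w\|\le2H(v,w)$. Define
$$h_k(t)=\mathbb E_tH^2(y^k(t),x_s^k),\qquad g=\sum_k\eta^kh_k+\|\zeta\|.$$

**Part I: $g$ is negligible.** Along any curve $w=\mathcal T(\theta^k,r)$, the quantity $4\|\frac d{dt}\sqrt w\|^2$ is the variance of $\dot\theta^k/\theta^k+\dot r$ under $w$. Hence
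$$4\Big\|\frac d{dt}\sqrt w\Big\|^2\le\sum_iw_i\Big(\frac{\dot\theta_i^k}{\theta_i^k}+\dot r_i\Big)^2.\tag{22}$$

Let $\hat y^k=\mathcal T(\theta^k,\mathcal F^k(x)/\eta^k)$, held constant for $t\le0$, and put $\nu_k=\|\frac d{dt}\sqrt{\hat y^k}\|$. We apply (22) first along a segment of payoffs with $\theta^k$ fixed, and then along $\hat y^k(t)$. Using $\hat y^k\le C\theta^k$ and (12), we get
$$H(y^k,\hat y^k)\le\frac{\|p-\mathcal F(x)\|}{2\eta^k},\qquad\eta^k\nu_k^2\le C\Big(\omega+\|\dot x\|^2+\frac{(\dot\eta^k)^2}{(\eta^k)^3}\Big).$$
The last term is integrable because $0\le\dot\eta^k\le C$. Set $f_k=H^2(y^k,\hat y^k)+2\nu_k^2$. By (14), (15) and the hypothesis on $\dot x$, the function $\eta^kf_k$ is negligible.

Let $b_k=H^2(x^k,\hat y^k)$. For $t>0$ the state $x^k$ is interior, and convexity together with (6) gives
$$\dot b_k\le H^2(y^k,\hat y^k)-b_k+2\nu_k\sqrt{b_k}\le-\tfrac12b_k+f_k.$$
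Since $\gamma\le1/2$, it follows that $b_k(t-s)\le e^{\gamma s}(2e^{-\gamma t}+Kf_k(t))$ for all $s\ge0$. By the triangle inequality,
$$H(y^k(t),x_s^k)\le H(y^k(t),\hat y^k(t))+H(\hat y^k(t),\hat y^k(t-s))+\sqrt{b_k(t-s)}.$$
Squaring, averaging over $s$, and applying (14) to $\sqrt{\hat y^k}$ gives $h_k\le C(f_k+Kf_k+e^{-\gamma t})$. Because $\eta^k$ grows at most linearly, (15) shows that $\eta^kh_k$ is negligible. Hence so is $g$.

**Part II: a dissipation inequality.** For $z\in\mathbb X$, define
$$V_z=\sum_k\eta^kq^k\mathcal D(z^k\|\theta^k),\qquad Q=\prod_k\eta^kq^k.$$
By (7),
$$q^k\frac d{dt}\mathcal D(z^k\|\theta^k)=-\sum_iz_i^k(e^{\ell_i^k}-1)\le-(z^k)'\ell^k=(y^k-z^k)'\ell^k-D_k.$$
Every factor of $Q$ is nondecreasing, so
$$\dot V_z\le\frac{\dot Q}QV_z+(y-z)'p-\dot R.\tag{23}$$

By (4),
$$\begin{aligned}(y-z)'p={}&\mathbb E_t[(x_s-z)'\mathcal F(x_s)]+\mathbb E_t[(y-x_s)'p]\\&+\mathbb E_t[(y-x_s)'(\mathcal F(x_s)-p)]+(y-z)'\zeta.\end{aligned}$$
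The first term is at most $\mathbb E_t[(x_s-z)'\mathcal F(z)]$, by (1). The last two terms together are at most $2L\,\mathbb E_t\|y-x_s\|^2+C\|\zeta\|\le Cg$.

For the second term, put $\Delta=\sqrt{y^k}-\sqrt{x_s^k}$. The $i$th entry of $y^k-x_s^k$ is $2\sqrt{y_i^k}\Delta_i-\Delta_i^2$. By (11),
$$(y^k-x_s^k)'p^k=\eta^k(y^k-x_s^k)'\ell^k\le C\eta^k\left(\sqrt{D_k}\|\Delta\|+\|\Delta\|^2\right)\le\tfrac12\dot R^k+C\eta^k\|\Delta\|^2.$$
Substituting these bounds in (23) gives
$$\dot V_z\le\frac{\dot Q}QV_z-\frac12\dot R+\mathbb E_t[(x_s-z)'\mathcal F(z)]+Cg.\tag{24}$$

**Part III: $R$ is bounded.** Take $z\in\mathbb{NE}(\mathcal F)$, so that the expectation in (24) is nonpositive. Integrating, and using Part I with a small $\delta$ in (8), we get
$$V_z(T)+\tfrac14R(T)\le C+\int_0^T\frac{\dot Q}QV_z\,dt.$$
Grönwall's inequality, applied to $V_z+R/4$, gives
$$R(T)\le CQ(T)\le C\,[\ln(e+R(T))]^{2M}.$$
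Hence $R$ is bounded. Consequently $q^k$, $\eta^k$ and $Q$ have finite positive limits, and every negligible function is integrable. Write $\bar\eta^k=\lim_{t\to\infty}\eta^k(t)$.

By (12), $\|y-\theta\|^2\le C\dot R$ is integrable. Then (13) gives $x-\theta\to0$. Since $Kf\to0$ for integrable $f$, (14) gives $p-\mathcal F(x)\to0$, and so $p-\mathcal F(\theta)\to0$.

The function $t\mapsto\mathcal T(\theta^k,\mathcal F^k(\theta)/\bar\eta^k)-\theta^k$ is uniformly continuous, and it differs by $o(1)$ from the square-integrable function $y^k-\theta^k$. It therefore tends to zero. By (5), every limit point $z$ of $\theta(t)$ satisfies
$$\mathcal F_i^k(z)=(z^k)'\mathcal F^k(z)\quad\text{whenever }z_i^k>0.\tag{25}$$

**Part IV: convergence.** Choose a limit point $z$ of $\theta(t)$ with the largest number of positive entries. Define
$$P=\{(k,i):\mathcal F_i^k(z)>(z^k)'\mathcal F^k(z)\},\qquad w_P=\sum_{(k,i)\in P}w_i^k.$$
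By (25), $z_P=0$. For every $w\in\mathbb X$ we have $(w-z)'\mathcal F(z)\le Cw_P$. Moreover,
$$\mathbb E_t(x_s)_P\le2y_P+2\sum_kh_k\le C(\theta_P+g).$$
Thus (24) gives
$$\frac d{dt}\frac{V_z}Q\le C(\theta_P+g).\tag{26}$$

Let $(k,i)\in P$. When $t$ is large and $\theta(t)$ is near $z$, (25) shows that $y_i^k/\theta_i^k$ is near
$$\exp\Big(\frac{\mathcal F_i^k(z)-(z^k)'\mathcal F^k(z)}{\bar\eta^k}\Big)>1.$$
Since $q^k$ is bounded, there are $c,r_0,t_0>0$ such that
$$\dot\theta_P\ge c\,\theta_P\quad\text{whenever }t\ge t_0\text{ and }\|\theta(t)-z\|\le r_0.\tag{27}$$
This holds trivially if $P$ is empty.

Suppose that $\theta(t)$ does not converge to $z$. Then there are a radius $r\in(0,r_0]$, smaller than every positive entry of $z$, and intervals $[t_m^-,t_m^+]$ with $t_m^-\to\infty$, such that
$$\theta(t_m^-)\to z,\qquad\|\theta(t)-z\|\le r\ \text{ on }[t_m^-,t_m^+],\qquad\|\theta(t_m^+)-z\|=r.$$
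Pass to a subsequence along which $\theta(t_m^+)\to\bar z$. The support of $\bar z$ contains that of $z$, so the two supports are equal by the choice of $z$. Hence $\theta_P(t_m^+)\to0$, and (27) gives
$$\int_{t_m^-}^{t_m^+}\theta_P\,dt\le\frac{\theta_P(t_m^+)}c\to0.$$
Since $V_z(t_m^-)\to0$ and $g$ is integrable, (26) yields $V_z(t_m^+)\to0$. By Pinsker's inequality, this contradicts $\|\theta(t_m^+)-z\|=r$.

Therefore $\theta(t)\to z$, and also $x(t)\to z$. If $P$ were nonempty, then $\theta_P>0$, and (27) would make $\theta_P$ unbounded. So $P$ is empty, which means that $z\in\mathbb{NE}(\mathcal F)$. $\blacksquare$

### D. Proofs of Theorems 1(ii) and 2(ii)

#### 1) Proof of Theorem 1(ii)

Since $\rho=L/(2\eta)>1$, we can choose $b_0$ and $b$ with $0<b_0<b<h:=\tanh(\rho b_0)$. Let $\psi$ be an odd, nondecreasing, $1$-Lipschitz $C^1$ function that is positive on $(0,\infty)$ and equals $b_0$ on $[b,\infty)$. Take one population with two strategies, put $\xi=x_1-x_2$, and set
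$$\mathcal F(x)=-\frac L2\psi(\xi)\,(1,-1)'.$$
This game is contractive and $L$-Lipschitz. Its only equilibrium is $\xi=0$.

Write $\tau(t)=t-d(t)$, $u=\frac12\ln(\theta_1/\theta_2)$ and $\chi(t)=-\tanh(\rho\,\psi(\xi(\tau(t))))$. Equations (6) and (7) become
$$\dot\xi=\frac{\chi+\tanh u}{1+\chi\tanh u}-\xi,\qquad\dot u=\frac1q\,\frac\chi{1+\chi\tanh u}.$$
Since $|\chi|\le h$, we have $|\dot u|\le m/q$ with $m=h/(1-h)$. Also $0\le\dot q\le\dot R\le L$, so $q(t)\le q(t+s)\le(1+Ls)q(t)$.

Choose $B_0>0$ with $h-2e^{-B_0}\ge b$, and put $\Gamma=m(B_0+2)(1+L(B_0+2))$. Start from $\xi(0)=-b$ and $u(0)=0$. We construct $\tau$ and times $0=t_0<t_1<\cdots$ such that, for even $j$,
$$\xi\le-b\ \text{ on }[t_j-1,t_j],\qquad-\Gamma\le q(t_j)u(t_j)\le0,\tag{28}$$
and such that $(-\xi,-u)$ satisfies (28) for odd $j$. Condition (28) holds for $j=0$. By symmetry, it suffices to describe the step from an even $j$.

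From time $t_j+1$ until time $t_{j+1}$, which is chosen below, set
$$\tau(t)=t_j-e^{-(t-t_j-1)}\in[t_j-1,t_j).$$
On $[t_j,t_j+1]$, join this function to the previous piece by cubic Hermite interpolation. For $j=0$, use $\tau(t)=t-2$ on that interval instead.

From time $t_j+1$ on, $\chi=h$ and $\dot u\ge h/(2q)$. Hence, for $s\ge1$,
$$q(t_j)u(t_j+s)\ge-\Gamma-m+\frac h2\int_1^s\frac{dr}{1+Lr}.$$
The first time $t'\ge t_j+1$ with $u(t')\ge0$ therefore satisfies $t'\le t_j+B_1$, where $B_1$ does not depend on $j$. Put $t_{j+1}=t'+B_0+1$.

On $[t',t_{j+1}]$ we have $u\ge0$ and $\dot\xi\ge h-\xi$. So $\xi\ge b$ on $[t_{j+1}-1,t_{j+1}]$. Moreover, $u\le0$ at some time in $[t'-1,t']$, which gives
$$0\le u(t_{j+1})\le\frac{m(B_0+2)}{q(t'-1)}\le\frac\Gamma{q(t_{j+1})}.$$
This completes the induction, and $\xi(t)$ does not tend to $0$.

It remains to check the delay. The gaps $t_{j+1}-t_j$ lie in $[2,B_0+B_1+1]$. Each interpolating cubic has end slopes in $(0,1]$ and a mean slope that is at least $1$ and uniformly bounded. Its derivative is therefore concave, positive and uniformly bounded. Hence $d=t-\tau$ is nonnegative, bounded and $C^1$, with $\dot d$ bounded and $\dot d<1$.

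If $\theta$ is frozen at the equilibrium, the same construction works with $u\equiv0$. $\blacksquare$

#### 2) Proof of Theorem 2(ii)

Take two populations with two strategies each, put $\xi_k=x_1^k-x_2^k$, and consider matching pennies:
$$\mathcal F^1(x)=\frac\sigma2\xi_2\,(1,-1)',\qquad\mathcal F^2(x)=-\frac\sigma2\xi_1\,(1,-1)',\qquad\sigma>0.$$
The payoff matrix is skew-symmetric with $\|F-F'\|=2\sigma$, and the only equilibrium is $\xi=0$. With $\rho=\sigma/(2\eta)$, the hypothesis $\eta<\eta_*$ reads
$$\rho>(1+\lambda)/\sqrt\lambda.\tag{29}$$

Let $\pi_k=(p_1^k-p_2^k)/(2\eta)$, $\vartheta_k=\theta_1^k-\theta_2^k$ and $\epsilon_k=1/q^k$. Then $\dot\epsilon_k=-\epsilon_k^2e^{-1/\epsilon_k}\eta D_k$, and we extend the right-hand side by zero to $\epsilon_k\le0$. In the variables $(\xi,\pi,\vartheta,\epsilon)$, the closed loop is a smooth autonomous system.

If $\xi\to0$, then $\pi\to0$. Hence $y-\theta\to0$, and $\vartheta\to0$ by (13). Each $\epsilon_k$ is monotone, so the full state converges to an equilibrium $(0,0,0,\epsilon)$ with $\epsilon\in[0,1]^2$. We show that all these equilibria are linearly unstable.

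The linearized equations for $(\xi,\vartheta,\pi)$ are
$$\dot\xi_k=\vartheta_k+\pi_k-\xi_k,\quad\dot\vartheta_k=\epsilon_k\pi_k,\quad\dot\pi_1=\lambda(\rho\xi_2-\pi_1),\quad\dot\pi_2=-\lambda(\rho\xi_1+\pi_2).$$
Their characteristic polynomial is
$$P_\epsilon(s)=s^2(s+1)^2(s+\lambda)^2+\lambda^2\rho^2(s+\epsilon_1)(s+\epsilon_2).$$

First, $P_0$ has a root with positive real part. Indeed, by (29) there is $a>0$ with
$$(2a+1+\lambda)\sqrt{(a+1)(a+\lambda)}=\lambda\rho,$$
and then $s=a+\mathrm i\sqrt{(a+1)(a+\lambda)}$ satisfies $(s+1)(s+\lambda)=\mathrm i\lambda\rho$.

Second, no $P_\epsilon$ has a root $\mathrm iw$ with $w>0$. At such a root,
$$(1+\mathrm iw)^2(\lambda+\mathrm iw)^2=-\lambda^2\rho^2(1-\mathrm i\epsilon_1/w)(1-\mathrm i\epsilon_2/w).$$
Comparing arguments, the angle
$$2\arctan w+2\arctan(w/\lambda)+\arctan(\epsilon_1/w)+\arctan(\epsilon_2/w)$$
is an odd multiple of $180^\circ$. It lies strictly between $0^\circ$ and $540^\circ$, so it equals $180^\circ$. This forces $w^2\le\lambda$. Comparing moduli now gives
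$$\lambda^2\rho^2\le(1+w^2)(\lambda^2+w^2)\le\lambda(1+\lambda)^2,$$
which contradicts (29).

For fixed $\epsilon$, the multiplicity of the root $0$ of $P_{r\epsilon}$ is constant over $r\in(0,1]$. There are no other roots on the imaginary axis, so the number of roots in the open right half-plane is also constant. By continuity from $P_0$, this number is positive for small $r$. Hence $P_\epsilon$ has a root with positive real part.

We finish with the center-stable manifold theorem [21, Theorem III.7], applied to the time-one map. It states that an equilibrium with such an eigenvalue has a neighborhood with the following property: the points whose forward orbits remain in the neighborhood lie in a $C^1$ submanifold of positive codimension.

Finitely many of these neighborhoods cover our compact set of equilibria. Every solution with $\xi\to0$ therefore lies on one of finitely many such submanifolds at some integer time. The flow maps are local diffeomorphisms, so the corresponding initial conditions form a null set. The same is true in the original variables, since the map from $(x,p,\theta,R^1,R^2)$ to $(\xi,\pi,\vartheta,\epsilon)$ is a smooth submersion. $\blacksquare$
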